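# A Moment Recursion for the Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main guarantee for the kernel two-sample test of Gretton, Borgwardt, Rasch, Schölkopf and Smola: the maximum mean discrepancy (MMD) of a universal kernel separates distributions, and its empirical estimate obeys exponential deviation bounds at every sample size. By resampling one observation, we show that the norm $T$ of the feature space error satisfies $\mathbf E T^{s+2}\le (s+1)V\,\mathbf E T^s$, for an explicit constant $V$. This one recursion controls both the bias and the tails, under both hypotheses. It requires no martingales, Rademacher averages or Hoeffding's lemma, and it recovers or improves every constant in the original bounds.

## 1. Introduction

We consider the problem of proving that a kernel test correctly decides whether two samples share a distribution. The test of Gretton et al. (2008) is based on the MMD, which measures how far apart two distributions can place the mean of a function of unit norm in a reproducing kernel Hilbert space (RKHS).

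Gretton et al. do not label a single result as their main theorem. We take it to be the guarantee that the MMD yields a consistent test with a prescribed level at every sample size. This has three parts. First, the population MMD of a universal kernel vanishes only for equal distributions (their Theorem 3). Second, the empirical MMD is close to its population value outside an event of exponentially small probability (Theorem 14). Third, a finer bound holds under the null hypothesis, and sets the test threshold (Theorem 15 and Corollary 16). We prove all three at full strength. We do not treat their tests based on unbiased statistics, which apply general theorems of Hoeffding (1963) and Serfling (1980).

The first part already has a proof of a few lines. We condense it, but claim no new idea there. Nearly all the work lies in the deviation bounds, and this is where our proof is simpler. The usual arguments treat the estimation error as a nonlinear function of the sample, bound its mean, and then control its fluctuations with a martingale inequality. We work with the error *vector*, which is a sum over the observations. An exchangeable pair argument in the manner of Chatterjee (2007) then bounds all the moments of its norm at once.

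Section 2 defines the MMD, proves that it separates distributions, and introduces the error vector. In Section 3, we fix terminology and review earlier proofs. Section 4 presents the moment recursion, the deviation bounds and the resulting test, and compares our argument with its predecessors. The recursion and the bounds are proved in Appendix A.

## 2. The Maximum Mean Discrepancy

This section has two parts. In Section 2.1, we define the MMD and show when it identifies equal distributions. In Section 2.2, we reduce the accuracy of the empirical MMD to the size of one random vector.

### 2.1 Definition and Separation of Distributions

The question to be answered is as follows.

**Problem 1** *We observe independent i.i.d. samples $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_n)$ from Borel probability measures $p$ and $q$ on a space $\mathcal X$. Is $p=q$?*

Let $\mathcal H$ be a real RKHS on $\mathcal X$, with kernel $k$ and unit ball $\mathcal F$. The population MMD and its biased estimate are

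$$
\mathrm{MMD}[\mathcal F,p,q]:=\sup_{f\in\mathcal F}\big(\mathbf E_pf-\mathbf E_qf\big),
$$

$$
\mathrm{MMD}_b[\mathcal F,X,Y]:=\sup_{f\in\mathcal F}\Big(\frac1m\sum_{i=1}^mf(x_i)-\frac1n\sum_{i=1}^nf(y_i)\Big).
$$

When $(\mathcal X,d)$ is a compact metric space, $\mathcal H$ is called *universal* if it is a dense subspace of $C(\mathcal X)$ in the supremum norm (Steinwart, 2001).

We use the uniqueness theorem for measures: two probability measures that agree on a family of sets closed under finite intersections also agree on the $\sigma$-algebra it generates (Billingsley, 1995, Theorem 3.3).

**Theorem 1** *If $\mathcal H$ is a universal RKHS on a compact metric space, then $\mathrm{MMD}[\mathcal F,p,q]=0$ exactly when $p=q$.*

**Proof** Equal distributions give an MMD of zero. Conversely, suppose the MMD is zero. Rescaling and changing sign, we have $\mathbf E_pf=\mathbf E_qf$ for every $f\in\mathcal H$. Given a nonempty closed set $A$, choose $f_j\in\mathcal H$ with

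$$
\sup_{x\in\mathcal X}\big|f_j(x)-e^{-j\,d(x,A)}\big|\le 1/j,\qquad j=1,2,\dots
$$

Then $|f_j|\le2$ and $f_j\to 1_A$ pointwise, so $p(A)=q(A)$ by dominated convergence. The closed sets are closed under intersections and generate the Borel sets, hence $p=q$. ∎

### 2.2 The Estimation Error in Feature Space

The deviation bounds need neither compactness nor universality. From now on, $k$ is a measurable kernel satisfying the hypothesis of the original bounds,

$$
0\le k(x,y)\le K\qquad\text{for all }x,y\in\mathcal X, \tag{1}
$$

where $K>0$. Write $\phi(x):=k(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$ and $\|\phi(x)\|\le\sqrt K$. Each $f\in\mathcal H$ is bounded by $\sqrt K\|f\|$. It is also measurable, being a pointwise limit of linear combinations of the functions $\phi(x)$. The Riesz representation theorem therefore gives $\mu_p\in\mathcal H$ with $\langle f,\mu_p\rangle=\mathbf E_pf$ for all $f$, and $\|\mu_p\|\le\sqrt K$. We define $\mu_q$ likewise.

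List the pooled sample as $(z_1,\dots,z_{m+n}):=(x_1,\dots,x_m,y_1,\dots,y_n)$, with weights $w_i:=1/m$ for $i\le m$ and $w_i:=-1/n$ for $i>m$. Since $\sup_{f\in\mathcal F}\langle f,u\rangle=\|u\|$, we obtain the expressions of Borgwardt et al. (2006),

$$
\mathrm{MMD}[\mathcal F,p,q]=\|\mu_p-\mu_q\|,\qquad
\mathrm{MMD}_b[\mathcal F,X,Y]=\Big\|\sum_iw_i\phi(z_i)\Big\|.
$$

Define the error vector and its norm by

$$
S:=\sum_iw_i\phi(z_i)-(\mu_p-\mu_q),\qquad T:=\|S\|.
$$

By the triangle inequality,

$$
\big|\mathrm{MMD}_b[\mathcal F,X,Y]-\mathrm{MMD}[\mathcal F,p,q]\big|\le T\le4\sqrt K. \tag{2}
$$

All the random inner products below expand into values of $k$, $\mu_p$ and $\mu_q$ at the observations. Thus we only take expectations of bounded real random variables, and $\mathcal H$ need not be separable.

## 3. Background Material

We first recall the terms needed for testing and for our proof. We then describe the earlier arguments, and identify what we take from them.

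### 3.1 Tests and Exchangeable Pairs

A test has *level* $\alpha$ if it rejects a true null hypothesis $p=q$ with probability at most $\alpha$. Its *Type II error* is the probability of accepting when $p\ne q$. A test of level $\alpha$ is *consistent* if this error tends to zero as $m,n\to\infty$, for each fixed $p\neq q$.

A pair of random variables is *exchangeable* if swapping them leaves their joint distribution unchanged (Stein, 1986). The only example we need is a sample, paired with the same sample after one observation has been redrawn independently.

### 3.2 Previous Work

Gretton et al. (2008) prove Theorem 1 by passing from $\mathcal H$ to $C(\mathcal X)$, and then citing the fact that continuous functions determine a measure (Dudley, 2002, Lemma 9.3.2). A shorter version appears in Gretton et al. (2012). Our proof merges their approximation with the one used in the standard proof of Dudley's lemma.

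For the general deviation bound, Gretton et al. combine the inequality of McDiarmid (1989) with symmetrisation and a bound on Rademacher averages. Under the null hypothesis, they replace the latter two steps by a second moment calculation. That replacement works in general, and gives the simplest earlier proof we know: see Bach (2009, Proposition 12) and Tolstikhin et al. (2017, Proposition A.1). The underlying martingale method for norms of sums goes back to Yurinskii (1974).

A second approach bounds the expected hyperbolic cosine of the norm, adding one summand at a time (Pinelis and Sakhanenko, 1986; Pinelis, 1994). Park and Muandet (2022, Appendix A.1) give an exposition for Hilbert spaces. In view of these works, we claim no novelty for the tail inequalities themselves.

The closest work in method is that of Chatterjee (2007, Theorem 1.5 and Section 1.5). For real random variables, he uses an exchangeable pair to obtain a recursion for even moments, and a differential inequality for the moment generating function. Our resampling identity and our use of a differential inequality follow his. Mackey et al. (2014) extend the method to Hermitian matrices, where the tail bounds carry a dimension factor. We apply it to the maps $u\mapsto\|u\|^su$ on a Hilbert space, for odd as well as even $s$, so that the bias and the fluctuations are handled together. We are not aware of an earlier derivation of the MMD bounds by this route.

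## 4. A Test Based on a Moment Recursion

In Section 4.1, we state the recursion and the two deviation bounds that follow from it. We obtain the test in Section 4.2, and compare proofs in Section 4.3.

### 4.1 Bounds on the Biased Statistic

Two constants appear in the results. With $x,x'\sim p$ and $y,y'\sim q$ independent, let

$$
V:=K\sum_iw_i^2=K\,\frac{m+n}{mn},
$$

$$
B:=\left(\frac{\mathbf E[k(x,x)-k(x,x')]}{m}+\frac{\mathbf E[k(y,y)-k(y,y')]}{n}\right)^{1/2}.
$$

Note that $B\le\sqrt V$ by (1). We use the convention $0^0=1$.

**Lemma 2 (Moment recursion)** *Under (1), we have $\mathbf ET^2=B^2$, and for every integer $s\ge0$,*

$$
\mathbf E\,T^{s+2}\le(s+1)\,V\,\mathbf E\,T^s. \tag{3}
$$

The proof is in Appendix A.2. The absolute moments of a centred Gaussian with variance $V$ satisfy (3) with equality, which explains the form of the next result.

**Theorem 3** *Under (1), for all $p,q,m,n$ and every $\epsilon>0$,*

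$$
\Pr\Big\{\big|\mathrm{MMD}_b[\mathcal F,X,Y]-\mathrm{MMD}[\mathcal F,p,q]\big|\ge B+\epsilon\Big\}
\le e^{-\epsilon^2/(2V)}=\exp\Big(\frac{-\epsilon^2mn}{2K(m+n)}\Big).
$$

The proof is in Appendix A.3. Theorem 14 of Gretton et al. (2008) has the same exponent, with a factor of 2 before the exponential, and with $2\big((K/m)^{1/2}+(K/n)^{1/2}\big)$ in place of $B$. It follows from Theorem 3, since $B\le\sqrt V\le (K/m)^{1/2}+(K/n)^{1/2}$. Their Theorem 15 needs no separate argument.

**Corollary 4** *Assume (1), $p=q$ and $m=n$, and let $\epsilon>0$. With probability at least $1-\exp(-\epsilon^2m/(4K))$,*

$$
\mathrm{MMD}_b[\mathcal F,X,Y]\le\Big(\frac2m\,\mathbf E[k(x,x)-k(x,x')]\Big)^{1/2}+\epsilon\le\Big(\frac{2K}m\Big)^{1/2}+\epsilon.
$$

**Proof** Apply Theorem 3. The population MMD is zero, $V=2K/m$, and the two square roots are $B$ and $\sqrt V$. ∎

### 4.2 Level and Consistency of the Test

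We now combine the separation result with the deviation bound.

**Corollary 5** *Assume (1), and let $0<\alpha<1$. The test that accepts $p=q$ when*

$$
\mathrm{MMD}_b[\mathcal F,X,Y]<\tau:=\sqrt V\Big(1+\sqrt{2\log\alpha^{-1}}\Big)
$$

*has level $\alpha$. If $\mathcal H$ is universal on a compact metric space, the test is consistent.*

**Proof** For the level, take $\epsilon=\sqrt{2V\log\alpha^{-1}}$ in Theorem 3 and use $B\le\sqrt V$.

For consistency, let $p\neq q$. Then $D:=\mathrm{MMD}[\mathcal F,p,q]>0$ by Theorem 1. As $m,n\to\infty$, both $V$ and $\tau$ tend to zero, so eventually $\tau+B\le D/2$. Acceptance then forces $D-\mathrm{MMD}_b[\mathcal F,X,Y]>B+D/2$. By Theorem 3, this has probability at most $\exp(-D^2/(8V))$, which tends to zero. ∎

For $m=n$, the threshold is that of Gretton et al. (2008, Corollary 16).

### 4.3 Comparison with Earlier Proofs

The McDiarmid argument of Section 3.2 is brief if that inequality is taken as given, but the exponential bound is then supplied entirely by the citation. We therefore compare complete proofs. Both start from the effect of changing one observation, and both end with Markov's inequality. In between, the earlier proof must:

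1. decompose $T-\mathbf ET$ into martingale differences;
2. bound the conditional range of each difference;
3. prove Hoeffding's lemma, by a convexity argument and a calculus estimate;
4. apply that lemma conditionally, by induction over the observations;
5. bound $\mathbf ET$ by a separate calculation.

The proof in Appendix A uses an algebraic inequality, one swap of two identically distributed observations, and the summation and integration of the resulting recursion. The bias bound is the case $s=0$ of the same calculation. Unlike both the McDiarmid and the hyperbolic cosine approaches, it involves no induction over the sample.

The shorter argument is also more specialised. It relies on the inner product, and it uses the hypothesis $k\ge0$ to reach the exponent of Gretton et al. For a kernel with only $|k|\le K$, it gives Theorem 3 with $2V$ in place of $V$. If one exploits $k\ge0$ in McDiarmid's inequality as well, that inequality yields twice the exponent stated by Gretton et al. Our proof does not give this further improvement.

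## 5. Conclusion

We have proved the separation property and both deviation bounds behind the first MMD test of Gretton et al. (2008), and hence its level and consistency. The two bounds come from a single moment recursion, which holds for arbitrary distributions and sample sizes. The simplification comes from resampling an observation in the error vector, where its effect is linear, and taking the norm only afterwards.

## Appendix A. Proof of the Deviation Bounds

We establish an inequality for pairs of vectors in Appendix A.1, use it to prove Lemma 2 in Appendix A.2, and deduce Theorem 3 in Appendix A.3.

### A.1 A Preliminary Inequality

**Lemma 6** *Let $u,v\in\mathcal H$ have norms $a,b$, and let $s\ge0$ be an integer. Then*

$$
2\langle u-v,\;a^su-b^sv\rangle\le(s+1)(a^s+b^s)\|u-v\|^2.
$$

**Proof** Since $2(a^su-b^sv)=(a^s+b^s)(u-v)+(a^s-b^s)(u+v)$, the left side equals $(a^s+b^s)\|u-v\|^2$ plus

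$$
(a^s-b^s)(a^2-b^2)=(a-b)^2\sum_{j=0}^{s-1}\big(a^{s-j}b^j+a^jb^{s-j}\big).
$$

Each of the $s$ summands is at most $a^s+b^s$, because $(a^j-b^j)(a^{s-j}-b^{s-j})\ge0$. Finally, $|a-b|\le\|u-v\|$. ∎

### A.2 The Moment Recursion

**Proof (Lemma 2)** Let $(z_i')$ be an independent copy of the pooled sample. Let $S_i$ be the vector $S$ with $z_i$ alone replaced by $z_i'$, and put $T_i:=\|S_i\|$. Then $S-S_i=w_i\big(\phi(z_i)-\phi(z_i')\big)$, so (1) gives

$$
\|S-S_i\|^2=w_i^2\big[k(z_i,z_i)+k(z_i',z_i')-2k(z_i,z_i')\big]\le2Kw_i^2. \tag{4}
$$

Hold the original sample fixed. For any $f\in\mathcal H$, averaging over the copy gives

$$
\sum_i\mathbf E_{z_i'}\langle S-S_i,f\rangle=\sum_iw_if(z_i)-(\mathbf E_pf-\mathbf E_qf)=\langle S,f\rangle.
$$

Choose $f=T^sS$, which does not depend on the copy, and average over the original sample:

$$
\mathbf E\,T^{s+2}=\sum_i\mathbf E\langle S-S_i,\;T^sS\rangle.
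$$

Swapping $z_i$ with $z_i'$ preserves the joint distribution and interchanges $S$ and $S_i$. The $i$th term therefore also equals $-\mathbf E\langle S-S_i,\,T_i^sS_i\rangle$. Taking the mean of these two expressions,

$$
\mathbf E\,T^{s+2}=\frac12\sum_i\mathbf E\langle S-S_i,\;T^sS-T_i^sS_i\rangle. \tag{5}
$$

For $s=0$, substituting the equality in (4) gives $\mathbf ET^2=B^2$. For general $s$, we apply Lemma 6 to (5), and then use (4) and $\mathbf ET_i^s=\mathbf ET^s$:

$$
\mathbf E\,T^{s+2}\le\frac{s+1}4\sum_i2Kw_i^2\;\mathbf E\big[T^s+T_i^s\big]=(s+1)\,V\,\mathbf E\,T^s.\qquad∎
$$

### A.3 From Moments to Tails

**Proof (Theorem 3)** For $\lambda\ge0$, let $M(\lambda):=\mathbf Ee^{\lambda T}$. As $T$ is bounded, we may expand and differentiate term by term. By (3),

$$
M'(\lambda)=\mathbf ET+\sum_{s\ge0}\frac{\lambda^{s+1}}{(s+1)!}\,\mathbf ET^{s+2}
\le\mathbf ET+V\lambda\sum_{s\ge0}\frac{\lambda^s}{s!}\,\mathbf ET^s
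=\mathbf ET+V\lambda M(\lambda).
$$

Since $\mathbf ET\le(\mathbf ET^2)^{1/2}=B$ and $M\ge1$, it follows that $(\log M)'(\lambda)\le B+V\lambda$. Integrating from $M(0)=1$ gives $M(\lambda)\le\exp(B\lambda+V\lambda^2/2)$. Markov's inequality with $\lambda=\epsilon/V$ now yields

$$
\Pr\{T\ge B+\epsilon\}\le e^{-\lambda(B+\epsilon)}M(\lambda)\le e^{-\epsilon^2/(2V)},
$$

and the theorem follows from (2). ∎
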